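# THE REGULARIZED POSTERIOR UNDER NON-GAUSSIAN NOISE: A SHARP CONDITION FOR CONSISTENCY IN ALL NORMS THAT CARRY THE PRIOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Tikhonov regularized posterior distribution of Florens and Simoni for an identified linear inverse problem in Hilbert spaces. The prior is gaussian, and the true parameter differs from the prior mean by an element of its reproducing kernel Hilbert space. The error is the mean of $n$ i.i.d. centered terms $U_i$ whose covariance has a known upper bound. Florens and Simoni prove consistency in the Hilbert norm for a regularization parameter $\alpha_n\gtrsim n^{-2/3}$.

We prove consistency, with the exact rate of contraction, in every lower semicontinuous seminorm whose balls are charged by the prior. The condition is that $\alpha_n\to0$ and $\max_{i\le n}|g_i|\,\|U_i\|=\mathcal O_p(n\sqrt{\alpha_n})$, where the $g_i$ are independent standard normal variables. No link between the operators is assumed. The condition is sharp for every law of $\|U_1\|$: when it fails, some model with that law has a regularized posterior that is inconsistent in the supremum norm. For bounded errors the threshold is $n^{-2}\log n$. With $o_p$ in place of $\mathcal O_p$, credible balls enlarged by any fixed factor greater than one are asymptotic confidence sets. The main tool is a dimension-free gaussian approximation in an arbitrary seminorm.

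**Key words and phrases:** Credible sets, gaussian approximation, gaussian priors, inverse problems, posterior consistency, supremum norm, Tikhonov regularization.

## 1. Introduction

We observe an element $\hat Y$ of a real separable Hilbert space $\mathcal Y$. It is related to an unknown element $x$ of an infinite dimensional real separable Hilbert space $\mathcal X$ by
$$\hat Y=Kx+U. \tag{1.1}$$
The operator $K$ is known, linear and bounded, and the error $U$ is centered with covariance at most $\Sigma_n$. The prior is the gaussian measure $\mathcal{GP}(x_0,\Omega_0)$. In the usual applications $\hat Y$ is an average over a sample of size $n$ and $\Sigma_n=\Sigma/n$.

The conjugate formulas for the posterior contain the unbounded inverse of $\Sigma_n+K\Omega_0K^*$. Florens and Simoni (2012) add $\alpha_nI$ to this operator and call the resulting gaussian measure the *regularized posterior distribution*. Their main result (Theorems 2 and 4 of the working paper, whose numbering we use) is its frequentist consistency in the norm of $\mathcal X$. It requires a spectral summability condition and, when $\Sigma_n=\Sigma/n$, that $\alpha_n\to0$ with $\alpha_n\gtrsim n^{-2/3}$. They note that their argument does not use gaussianity of $U$, which indeed fails in their density and regression examples.

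This leaves open how small $\alpha_n$ may be, and in which norms consistency holds. The first question matters because regularization widens the posterior. In density estimation, even the restriction $\alpha_n\gtrsim n^{-1}$ costs a power of $n$ (Section 4.1).

For gaussian noise and Hilbert norms, later work has shown that regularization can often be dispensed with. Knapik, van der Vaart and van Zanten (2011) obtain rates and coverage for commuting operators. Agapiou, Larsson and Stuart (2013), Florens and Simoni (2016), Mathé (2019) and Gugushvili, van der Vaart and Yan (2020) work under conditions that link the operators. Rates in the supremum norm are known for particular priors in direct problems, see Giné and Nickl (2011) and Yang, Bhattacharya and Pati (2017). Steinwart (2024) studies conditioning of jointly gaussian variables in Banach spaces, and Seizilles and Siebel (2026) give sufficient conditions for contraction under a misspecified noise distribution. We know of no earlier necessary and sufficient condition on $\alpha_n$ for non-gaussian noise.

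Our main result, Theorem 2, gives one. Let $U=n^{-1}\sum_iU_i$, and let $g_1,g_2,\dots$ be standard normal variables, independent of each other and of everything else. The condition is
$$\alpha_n\to0\qquad\text{and}\qquad\max_{i\le n}|g_i|\,\|U_i\|=\mathcal O_p(n\sqrt{\alpha_n}). \tag{1.2}$$
We keep the regularity and identification assumptions of Florens and Simoni. Then (1.2) implies consistency, with an exact rate, in every norm that carries the prior. If (1.2) fails, there is a model with the same law of $\|U_1\|$ in which the prior has continuous paths and consistency in the supremum norm fails. Regularization is therefore necessary in general, even for bounded errors, although much less of it is needed than was required before. We also obtain coverage of credible balls, allow $\alpha_n$ to depend on the data, and improve the rates of Florens and Simoni in the Hilbert norm.

The difficulty is that an empirical mean can be much larger, in a general norm, than a gaussian vector with the same covariance. Smoothing is known to remove this gap for some classes of functions, see Giné and Nickl (2008) and Radulović and Wegkamp (2009). Our tool is a gaussian approximation, Theorem 1, in which the norm enters only through its gaussian mean.

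Section 2 describes the model. Section 3 recalls the regularized posterior and states the gaussian approximation. Section 4 contains the asymptotic results, and the proofs are in Appendix A.

## 2. The Model

### 2.1 Sampling scheme and examples

The data are generated by (1.1) at a fixed value $x_*$.

**Assumption 1.** *The error $U$ is centered, $\mathbb E\|U\|^2<\infty$ and $Cov(U)\le\Sigma_n$, where $\Sigma_n$ is known and $\|\Sigma_n\|\to0$.*

We say that *the error is a sample mean* if $U=n^{-1}\sum_{i\le n}U_i$ and $\Sigma_n=\Sigma/n$, where $U_1,U_2,\dots$ are i.i.d., centered and square integrable, with $Cov(U_1)\le\Sigma$. Two examples of Florens and Simoni have this form.

EXAMPLE 1: *Repeated curves.* The statistic $\hat Y$ is the average of $n$ curves $Kx_*+U_i$. The $U_i$ may be skewed or heavy tailed.

EXAMPLE 2: *Density estimation.* Let $\mathcal X=\mathcal Y=L^2[0,1]$ and $Kx(t)=\int_0^tx$. Let $\hat Y$ be the empirical distribution function of a sample $\xi_1,\dots,\xi_n$ from a density $x_*\le B$, with $B$ known. Then $U_i=1\{\xi_i\le\cdot\}-Kx_*$ has norm at most one. Since $\langle1\{\xi_i\le\cdot\},\psi\rangle=(K^*\psi)(\xi_i)$, we may take $\Sigma=BKK^*$.

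### 2.2 Prior specification, identification and loss

The next three assumptions are those of Florens and Simoni.

**Assumption 2.** *The prior is $\mu=\mathcal{GP}(x_0,\Omega_0)$, with $\Omega_0$ trace class.*

**Assumption 3.** *$x_*-x_0=\Omega_0^{1/2}\delta_*$ for some $\delta_*\in\mathcal X$.*

**Assumption 4.** *The operator $T=K\Omega_0^{1/2}$ is one-to-one.*

By a *seminorm* on a Hilbert space we mean a function
$$q(x)=\sup_k|\langle x,\phi_k\rangle|\in[0,\infty],$$
where $(\phi_k)$ is a sequence in that space. These are the lower semicontinuous seminorms, with infinite values allowed. For the isonormal process $Z$ we write $q(Z)=\sup_k|Z(\phi_k)|$ and $\ell(q)=\mathbb Eq(Z)$.

**Definition 1.** *A non-zero seminorm $q$ on $\mathcal X$ carries the prior if $\mu\{x:q(x-x_0)\le\eta\}>0$ for all $\eta>0$.*

The norm of $\mathcal X$ carries the prior. In $L^2[0,1]$, so do the supremum norm and the norms of $C^m$ and $W^{m,p}$, $1<p<\infty$, whenever the paths of $x-x_0$ lie in $C[0,1]$, $C^m$ or $W^{m,p}$ respectively. Indeed, a centered gaussian measure on a separable Banach space charges every centered ball.

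## 3. The regularized solution and its gaussian approximation

### 3.1 Tikhonov regularized posterior distribution

For $\alpha>0$ put
$$N=\alpha I+\Sigma_n,\qquad M=(N+TT^*)^{-1},\qquad A_\alpha=\Omega_0K^*M.$$
The regularized posterior is $\mu_\alpha^{\hat Y}=\mathcal{GP}(\hat x_\alpha,V_\alpha)$, where
$$\hat x_\alpha=x_0+A_\alpha(\hat Y-Kx_0),\qquad V_\alpha=\Omega_0-A_\alpha K\Omega_0 .$$
We take $\alpha=\alpha_n$ unless stated otherwise. This measure has a density proportional to $\exp(-\frac12\|N^{-1/2}(\hat Y-Kx)\|^2)$ with respect to $\mu$. Hence it can be consistent only in seminorms that carry the prior.

Let $S=I-T^*MT$. The Woodbury identities give $S=(I+T^*N^{-1}T)^{-1}$ and $T^*M=ST^*N^{-1}$. Therefore
$$V_\alpha=\Omega_0^{1/2}S\Omega_0^{1/2},\qquad A_\alpha NA_\alpha^*=\Omega_0^{1/2}(S-S^2)\Omega_0^{1/2}\le V_\alpha, \tag{3.1}$$
$$\hat x_\alpha-x_*=A_\alpha U-\Omega_0^{1/2}S\delta_*. \tag{3.2}$$
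The *spread* of the regularized posterior in the seminorm $q$ is
$$r_n(q)=\int q(x-\hat x_\alpha)\,\mu_\alpha^{\hat Y}(dx)=\ell\big(q\circ\Omega_0^{1/2}S^{1/2}\big).$$
It depends neither on the data nor on $x_*$.

**Lemma 1.** *Let Assumptions 1–4 hold.*

*(i) If $\mathcal{GP}(0,V_\alpha)\{q\le t\}\ge p>0$, then $r_n(q)\le2tp^{-3/2}$.*

*(ii) If $\alpha_n\to0$, then $b_n:=\|S^{1/2}\delta_*\|\to0$, and $r_n(q)\to0$ for every $q$ that carries the prior.*

### 3.2 Gaussian approximation in an arbitrary seminorm

We must compare $q(A_\alpha U)$ with $r_n(q)$. The elementary bound $q(A_\alpha U)\le2r_n(q)\|U\|/\sqrt\alpha$ suffices when $\alpha\gtrsim1/n$. For smaller $\alpha$ we use the next two results. In both, $C$ is an absolute constant.

**Lemma 2.** *Let $x_1,\dots,x_n\in\mathbb R^d$, let $|c_i|\le1$, and let the $\epsilon_i$ be independent random signs. Then*
$$\Big(\mathbb E\Big\|\sum_i\epsilon_ic_ix_ix_i^*\Big\|^2\Big)^{1/2}\le C\,\Big\|\sum_ix_ix_i^*\Big\|^{1/2}\;\mathbb E\max_i|g_i|\,\|x_i\| .$$

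This refines the inequality of Rudelson (1999), which gives $\sqrt{\log n}\,\max_i\|x_i\|$ as the last factor. That form would lose a logarithm in (1.2) for heavy tails. Dimension-free bounds of a similar shape hold for matrices with independent entries, see Latała, van Handel and Youssef (2018).

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent square integrable elements of a separable Hilbert space, with $\Gamma=\sum_iCov(X_i)\le I$. Let $q$ be a seminorm with $\ell(q)<\infty$. For $\lambda>0$ put $\tau=\sum_i\mathbb P(|g_i|\,\|X_i\|>\lambda)$.*

*(i) Suppose that $\|X_i\|\le\lambda$ for all $i$ and that $\tau\le1$. Let $W=\sum_i(X_i-\mathbb EX_i)$ and $G\sim\mathcal{GP}(0,\Gamma)$. If $|f(x)-f(y)|\le q(x-y)$ for all $x,y$, then*
$$|\mathbb Ef(W)-\mathbb Ef(G)|\le C(\sqrt\lambda+\lambda)\,\ell(q).$$

*(ii) Suppose only that the $X_i$ are centered. Then, for $t\ge0$ and $u>0$,*
$$\mathbb P\Big(q\Big(\sum_iX_i\Big)>t+u\Big)\le\mathbb P(q(Z)>t)+4\tau+C(\sqrt\tau+\sqrt\lambda+\lambda)\frac{\ell(q)}u .$$

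For instance, in dimension $d$ with $\|X_i\|^2\lesssim d/n$, the error in (i) is $o(\ell(q))$ for all norms at once when $d\log n=o(n)$. Eldan, Mikulincer and Zhai (2020) and Bonis (2020) have sharper bounds for the Euclidean norm. Chernozhukov, Chetverikov and Kato (2014) treat suprema through entropy conditions.

Our proof combines exchangeable pairs with gaussian smoothing, as does Bonis (2020), building on Ledoux, Nourdin and Peccati (2015). We then use the Maurey–Pisier inequality to bound the remainder by an operator norm, which Lemma 2 controls.

## 4. Asymptotic Analysis

The regularized posterior is *consistent in $q$* if $\mu_\alpha^{\hat Y}\{q(x-x_*)>\eta\}\to0$ in probability for every $\eta>0$.

**Theorem 2.**

*(i) Let Assumptions 1–4 hold, let the error be a sample mean, and let $\alpha_n$ satisfy (1.2). Then the regularized posterior is consistent in every $q$ that carries the prior, and $r_n(q)$ is its exact rate of contraction. That is, $r_n(q)\to0$ and, for every $L_n\to\infty$,*
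$$\mu_\alpha^{\hat Y}\big\{x:\;r_n(q)/L_n<q(x-x_*)\le L_nr_n(q)\big\}\to1\quad\text{in probability.} \tag{4.1}$$

*(ii) Prescribe any law with finite second moment for $\|U_1\|$, and any sequence $\alpha_n>0$ for which (1.2) fails. There is a model with $\mathcal X=\mathcal Y=L^2[0,1]$ that satisfies Assumptions 1–4, whose error is a sample mean with this law of $\|U_1\|$, and whose regularized posterior is not consistent in the supremum norm. In this model $K$ is compact, $\Sigma=Cov(U_1)$, $x_*=x_0=0$ and the prior has continuous paths.*

*(iii) If $U$ is gaussian, or if $q$ is the norm of $\mathcal X$, the conclusion of (i) holds under Assumptions 1–4 and $\alpha_n\to0$ alone.*

Thus, for a given law of $\|U_1\|$, condition (1.2) is necessary and sufficient for consistency in all these models and all seminorms that carry the prior. A particular model may need less, as (iii) shows. The second half of (1.2) takes the following forms.

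| Law of $\Vert U_1\Vert$ | Condition |
|---|---|
| bounded and not identically zero | $\alpha_n\gtrsim n^{-2}\log n$ |
| tail $\exp(-t^\theta)$, $\theta>0$ | $\alpha_n\gtrsim n^{-2}(\log n)^{1+2/\theta}$ |
| tail of order $t^{-m}$, $m>2$ | $\alpha_n\gtrsim n^{-2+2/m}$ |

The maximum in (1.2) is always $o_p(\sqrt n)$. Hence every sequence allowed by Florens and Simoni for a sample mean is allowed here, and their summability condition is not needed.

Above the threshold, the spread also gives valid measures of uncertainty.

**Theorem 3.** *Let Assumptions 1–4 hold and let the error be a sample mean. Suppose that $\alpha_n\to0$ and $\max_{i\le n}|g_i|\,\|U_i\|=o_p(n\sqrt{\alpha_n})$. Let $p\in(0,1)$, and let $q_n$ and $t_n>0$ be deterministic seminorms and radii with $\mu_\alpha^{\hat Y}\{q_n(x-\hat x_\alpha)\le t_n\}\ge p$. Then, for every $\eta>0$,*
$$\liminf_n\,\mathbb P\big(q_n(x_*-\hat x_\alpha)\le(1+\eta)t_n\big)\ge p .$$

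Because Theorem 1 covers all seminorms, it also applies to a supremum over $\alpha$. Any selection rule can therefore be used, provided that it is confined to the right range.

**Corollary 1.** *In the setting of Theorem 2(i), let $\bar\alpha_n\to0$ and let $\hat\alpha_n$ be any statistic with values in $[\alpha_n,\bar\alpha_n]$. Let $\bar r_n(q)$ be the spread for the value $\bar\alpha_n$. If $q$ carries the prior and $L_n\to\infty$, then $\mu_{\hat\alpha_n}^{\hat Y}\{q(x-x_*)>L_n\bar r_n(q)\}\to0$ in probability.*

Theorem 2(i), (iii) and Theorem 3 also hold for the Hilbert scale scheme of Florens and Simoni. More generally, they hold for $N=\alpha R+\Sigma_n$, with $R$ self-adjoint and $R\ge cI$ for some $c>0$. Besides (3.1) and (3.2), the proofs use only three facts: $\|N^{-1/2}\|\lesssim\alpha^{-1/2}$, $N^{-1/2}\Sigma_nN^{-1/2}\le I$, and $S\to0$ strongly. The last follows from $S\le\nu(\nu I+T^*R^{-1}T)^{-1}$ with $\nu=\alpha+\|\Sigma_n\|/c$.

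### 4.1 Explicit rates

Let $(\rho_j^2,\varphi_j)$ be the eigensystem of $T^*T$. The next result uses spectral conditions of the kind introduced by Florens and Simoni, without commutation and without any relation between $\alpha$ and $\Sigma_n$.

**Theorem 4.** *Let Assumptions 1–4 hold. Let $\beta,\kappa\ge0$ and $\gamma\in[0,1)$ satisfy $\kappa+\gamma\le1$ and*
$$\delta_*\in\mathcal R\big((T^*T)^{\beta/2}\big),\qquad\sum_j\frac{\langle\Omega_0\varphi_j,\varphi_j\rangle}{\rho_j^{2\kappa}}<\infty,\qquad\Sigma_n\le\sigma_n(TT^*)^\gamma .$$
*Then, uniformly in $n$ and $\alpha\in(0,1]$,*
$$\mathbb E\|\hat x_\alpha-x_*\|^2\lesssim\alpha^{(\beta+\kappa)\wedge2}+\sigma_n\alpha^{\kappa+\gamma-1},\qquad\mathbb E\int\|x-x_*\|^2\mu_\alpha^{\hat Y}(dx)\lesssim\alpha^\kappa+\sigma_n^{\kappa/(1-\gamma)} .$$

One may always take $\gamma=0$ and $\sigma_n=\|\Sigma_n\|$. The bound $\kappa\le1$ is then automatic, because $\rho_j^2\le\|K\|^2\langle\Omega_0\varphi_j,\varphi_j\rangle$. For $\sigma_n\asymp1/n$, the contraction exponent $\frac{\beta\wedge\kappa}{2(\beta\wedge\kappa+1)}$ of Florens and Simoni becomes $\kappa/2$, with no source condition. Their MISE exponent $\frac\beta{\beta+1}$ becomes $\frac{\beta+\kappa}{\beta+1}$ when $\beta+\kappa\le2$. Theorem 4 and Theorem 2(iii) are elementary. They rest on the familiar domination of the sampling variance by the spread, see Mathé (2019).

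When $\gamma>0$, the second bound favours $\alpha_n\ll1/n$. This is the range in which Theorem 1 is needed for other norms, and density estimation is a case in point.

**Corollary 2.** *In Example 2, let $x_0=0$ and let $\mathcal R(\Omega_0^{1/2})$ be the Sobolev space $H^s[0,1]$, for an integer $s\ge1$. Let $x_*\in H^s[0,1]$, $\alpha_n\to0$ and $J_n=\min(n^{1/(2s)},\alpha_n^{-1/(2s+2)})$. Then*
$$J_n^{1/2-s}\lesssim r_n(\|\cdot\|_\infty)\lesssim J_n^{1/2-s}\sqrt{\log J_n}.$$
*If $s\ge2$ and $n^{-2}\log n\ll\alpha_n\le n^{-3/2}$, the regularized posterior contracts in the supremum norm at the rate $n^{-(2s-1)/(4s)}\sqrt{\log n}$, and Theorem 3 applies to its uniform credible bands.*

Up to a logarithmic factor this is the minimax rate on Sobolev balls, see Donoho, Johnstone, Kerkyacharian and Picard (1996). For $s=2$ it is $n^{-3/8}\sqrt{\log n}$. By the lower bound, $\alpha_n\gtrsim n^{-1}$ gives at best $n^{-1/4}$, and $\alpha_n\gtrsim n^{-2/3}$ gives at best $n^{-1/6}$.

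## Appendix A

We use four standard facts.

**(F1)** (Anderson, 1955.) If two centered gaussian sequences have ordered covariance matrices, the suprema of their absolute values are stochastically ordered in the same way. Adding a deterministic sequence makes such a supremum stochastically larger.

**(F2)** (Ledoux and Talagrand, 1991, Chap. 3; Bogachev, 1998.) If a centered gaussian sequence is bounded with positive probability, it is totally bounded in $L^2$. The supremum of its absolute values is then square integrable, with variance at most the supremum of the variances of its terms.

**(F3)** (Lust-Piquard and Pisier, 1991; Buchholz, 2001.) For matrices $B_i$ of the same size and an integer $p\ge1$,
$$\Big(\mathbb E\Big\|\sum_i\epsilon_iB_i\Big\|^{2p}\Big)^{\frac1{2p}}\le C\sqrt p\,\max\Big\{tr\Big(\sum_iB_iB_i^*\Big)^p,\;tr\Big(\sum_iB_i^*B_i\Big)^p\Big\}^{\frac1{2p}} .$$

**(F4)** (Maurey and Pisier; Pisier, 1986, Theorem 2.2.) Let $Z,Z'$ be independent standard gaussian vectors in $\mathbb R^d$, and let $q$ be a finite seminorm. If $F:\mathbb R^d\to\mathbb R^d$ is continuously differentiable and $\mathbb EF(Z)=0$, then $\mathbb Eq(F(Z))\le\frac\pi2\mathbb Eq(F'(Z)Z')$.

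By (F1) and $\mathbb E|Z(\phi_k)|=\sqrt{2/\pi}\,\|\phi_k\|$, for every bounded operator $B$ and every $w$,
$$\ell(q\circ B)\le\|B\|\,\ell(q),\qquad q(w)\le2\,\ell(q)\|w\| . \tag{A.1}$$

### Proof of Lemma 1

(i) Let $\sigma=\sup_k\|S^{1/2}\Omega_0^{1/2}\phi_k\|$. By (F2) and Chebyshev's inequality,
$$r_n(q)\le t+\sigma p^{-1/2}. \tag{A.2}$$
Considering one functional at a time gives $p\le\mathbb P(\sigma|g_1|\le t)$, so $\sigma\le t/p$. The claim follows.

(ii) With $\nu=\alpha_n+\|\Sigma_n\|$ we have $S\le\nu(\nu I+T^*T)^{-1}$. By Assumption 4, $S^{1/2}\to0$ strongly, so $b_n\to0$.

If $q$ carries the prior, the set $\{\Omega_0^{1/2}\phi_k\}$ is totally bounded by (F2), and therefore $\sigma\to0$. Since $V_\alpha\le\Omega_0$, (F1) lets us apply (A.2) with any $t>0$ and $p=\mu\{q(x-x_0)\le t\}$. This gives $\limsup r_n(q)\le t$. ∎

### Proof of Lemma 2

Write $B=\sum_i\epsilon_ic_ix_ix_i^*$, $\sigma^2=\|\sum_ix_ix_i^*\|$ and $\Lambda=\mathbb E\max_i|g_i|\,\|x_i\|$. Order the vectors by decreasing norm. Then
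$$\Lambda\ge\|x_i\|\,\mathbb E\max_{k\le i}|g_k|\ge c\|x_i\|\sqrt{\log(i+1)} .$$

As in generic chaining, put $n_j=2^{2^j}$ for $j\ge0$, and $n_{-1}=0$. Let $P_j$ be the orthogonal projection on the span of $\{x_i:i\le n_j\}$, and let $\Pi_j=P_j-P_{j-1}$. We have $\Pi_kx_i=0$ for $i\le n_{k-1}$, and $\|x_i\|^2\le C\Lambda^22^{-k}$ for $i>n_{k-1}$. For $k\ge j$,
$$\Pi_kB\Pi_j=\sum_{i>n_{k-1}}\epsilon_iB_i,\qquad B_i=c_i(\Pi_kx_i)(\Pi_jx_i)^* .$$

Both $\sum B_iB_i^*$ and $\sum B_i^*B_i$ have norm at most $v=C\sigma^2\Lambda^22^{-k}$. They have the same trace, which is at most $n_jv$ because the second has rank at most $n_j$. The traces of their $p$-th powers are thus at most $n_jv^p$. Applying (F3) with $p=2^{j+1}$ gives
$$\big(\mathbb E\|\Pi_kB\Pi_j\|^{2p}\big)^{1/(2p)}\le C_1\sigma\Lambda\,2^{-(k-j)/2}.$$

For $m\ge0$ let $B^{(m)}=\sum_j\Pi_{j+m}B\Pi_j$. Its terms have orthogonal domains and orthogonal ranges, so its norm is the largest of their norms. By Markov's inequality, for $u\ge2$,
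$$\mathbb P\big(\|B^{(m)}\|>uC_1\sigma\Lambda2^{-m/2}\big)\le\sum_{j\ge0}u^{-2^{j+2}}\le2u^{-4}.$$
Hence $(\mathbb E\|B^{(m)}\|^2)^{1/2}\le C\sigma\Lambda2^{-m/2}$. The lemma follows from $B=B^{(0)}+\sum_{m\ge1}(B^{(m)}+B^{(m)*})$. ∎

### Proof of Theorem 1

(i) By (A.1), $f$ is Lipschitz for the Hilbert norm. Projecting on a finite dimensional subspace preserves the hypotheses and does not increase $\ell(q)$. By passage to the limit, we may therefore work in $\mathbb R^d$, where $Z$ is a standard gaussian vector. The case $\lambda>1$ reduces to $\lambda=1$ by considering $X_i/\lambda$ and $f(\lambda\,\cdot)/\lambda$. So assume $\lambda\le1$.

*Step 1: moment bounds.* Let $(X_i')$ be a copy of $(X_i)$, and take $(X_i)$, $(X'_i)$, $G$ and $Z$ independent. Put
$$D_i=X_i'-X_i,\qquad\hat\Gamma=\tfrac12\sum_iD_iD_i^* .$$
The $D_i$ are independent and symmetric, $\|D_i\|\le2\lambda$, and $\mathbb E\hat\Gamma=\Gamma$.

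For $u,y\ge1$ we have $\mathbb P(|g_1|>uy)\le e^{-(u^2-1)/2}\,\mathbb P(|g_1|>y)$. Using this conditionally with $y=\lambda/\|X_i\|$, we obtain
$$\sum_i\mathbb P(|g_i|\,\|D_i\|>2\lambda u)\le2\sum_i\mathbb P(|g_i|\,\|X_i\|>\lambda u)\le2e^{-(u^2-1)/2},\qquad u\ge1 .$$
Define
$$\Xi=\lambda^{-1}\max_i|\langle D_i,Z\rangle|,\qquad\Lambda=\mathbb E\big(\max_i|g_i|\,\|D_i\|\;\big|\;D\big).$$
Since $\langle D_i,Z\rangle$ has the law of $g_i\|D_i\|$, a union bound and Jensen's inequality give
$$\mathbb Ee^{4\Xi}\le C,\qquad\mathbb E\Lambda^4\le C\lambda^4. \tag{A.3}$$

Let $\Delta=(\mathbb E\|\hat\Gamma-\Gamma\|^2)^{1/2}$. Symmetrization, Lemma 2 and the Cauchy–Schwarz inequality give
$$\Delta\le C\big(\mathbb E\,\|\hat\Gamma\|\Lambda^2\big)^{1/2}\le C\lambda(1+\Delta)^{1/2}.$$
Therefore
$$\Delta\le C\lambda,\qquad\mathbb E\|\hat\Gamma\|^2\le C. \tag{A.4}$$

*Step 2: interpolation.* Put $s=\sqrt\lambda$ and $f_s(x)=\mathbb Ef(x+sZ)$, so that $|f_s-f|\le s\,\ell(q)$. The gradient of $f$ exists almost everywhere and satisfies $|\langle\nabla f,v\rangle|\le q(v)$ for all $v$. Moreover,
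$$\nabla f_s(x+y)=\mathbb E\Big[\nabla f(x+sZ)\,e^{\langle y,Z\rangle/s-\|y\|^2/(2s^2)}\Big],\qquad tr\big(\Gamma\nabla^2f_s(x)\big)=\frac1s\,\mathbb E\langle\nabla f(x+sZ),\Gamma Z\rangle . \tag{A.5}$$

Let $W_t=\sqrt t\,W+\sqrt{1-t}\,G$ and $\Psi(t)=\mathbb Ef_s(W_t)$. For $0<t<1$, gaussian integration by parts gives
$$\Psi'(t)=\frac1{2\sqrt t}\,\mathbb E\langle W,\nabla f_s(W_t)\rangle-\frac12\,\mathbb E\,tr\big(\Gamma\nabla^2f_s(W_t)\big).$$
Exchanging $X_i$ and $X_i'$ shows that
$$\mathbb E\langle W,\nabla f_s(W_t)\rangle=\frac12\sum_i\mathbb E\big\langle D_i,\nabla f_s(W_t+\sqrt tD_i)-\nabla f_s(W_t)\big\rangle .$$
Write $y_i=\sqrt t\,\langle D_i,Z\rangle/s$ and $v_i=t\|D_i\|^2/(2s^2)$. By (A.5),
$$\Psi'(t)=\mathbb E\langle\nabla f(W_t+sZ),F(Z)\rangle,\qquad F(Z)=\frac1{4\sqrt t}\sum_i(e^{y_i-v_i}-1)D_i-\frac1{2s}\Gamma Z .$$
Given $D$, the vector $F(Z)$ is centered. By (F4) and (A.1),
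$$|\Psi'(t)|\le\mathbb Eq(F(Z))\le\tfrac\pi2\,\ell(q)\,\mathbb E\|F'(Z)\| . \tag{A.6}$$

*Step 3: the Jacobian.* We have
$$2sF'(Z)=(\hat\Gamma-\Gamma)+\frac12\sum_i(e^{-v_i}\cosh y_i-1)D_iD_i^*+\frac12\sum_ie^{-v_i}\sinh y_i\;D_iD_i^* .$$
Since $v_i\le2\lambda$ and $|y_i|\le\sqrt\lambda\,\Xi$,
$$|e^{-v_i}\cosh y_i-1|\le3\lambda e^\Xi,\qquad|e^{-v_i}\sinh y_i|\le e^\Xi .$$
The second term therefore has norm at most $3\lambda e^\Xi\|\hat\Gamma\|$.

In the third term, replace $D_i$ by $\epsilon_iD_i$. This leaves its law unchanged and multiplies the $i$-th summand by $\epsilon_i$. By Lemma 2, applied given $D$ and $Z$, its expected norm is at most $C\,\mathbb E(e^\Xi\Lambda\|\hat\Gamma\|^{1/2})$.

By (A.3), (A.4) and Hölder's inequality, each of the three terms has expected norm at most $C\lambda$. Then (A.6) gives $|\Psi'(t)|\le C\ell(q)\lambda/s$, and
$$|\mathbb Ef(W)-\mathbb Ef(G)|\le(2s+C\lambda/s)\,\ell(q)\le C\sqrt\lambda\,\ell(q).$$

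(ii) We may assume $\tau\le1$. Let $X_i^\circ=X_i1\{\|X_i\|\le\lambda\}$. Since $Cov(X_i^\circ)\le\mathbb EX_i\otimes X_i=Cov(X_i)$, these variables satisfy the hypotheses of (i). Define $W$ and $G$ from them.

As $\mathbb P(|g_1|>1)>1/4$, we have $\sum_i\mathbb P(X_i\ne X_i^\circ)\le4\tau$. The vector
$$m=\sum_i\mathbb EX_i^\circ=-\sum_i\mathbb EX_i1\{\|X_i\|>\lambda\}$$
satisfies $\langle m,v\rangle^2\le4\tau\sum_i\mathbb E\langle X_i,v\rangle^2\le4\tau\|v\|^2$ for all $v$. By (A.1), $q(m)\le4\sqrt\tau\,\ell(q)$.

Apply (i) to $f=\min\{(q-t)_+,u\}$. We get
$$u\,\mathbb P(q(W+m)>t+u)\le\mathbb Ef(W)+q(m)\le u\,\mathbb P(q(G)>t)+C(\sqrt\tau+\sqrt\lambda+\lambda)\ell(q).$$
By (F1), $\mathbb P(q(G)>t)\le\mathbb P(q(Z)>t)$. Finally, $\sum_iX_i=W+m$ outside an event of probability at most $4\tau$. ∎

### Proof of Theorem 2

Throughout, put $a_n=n\sqrt{\alpha_n}$ and $\tau_n(\lambda)=n\,\mathbb P(|g_1|\,\|U_1\|>\lambda a_n)$. By independence,
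$$1-e^{-\tau_n(\lambda)}\le\mathbb P\big(\max_{i\le n}|g_i|\,\|U_i\|>\lambda a_n\big)\le\tau_n(\lambda). \tag{A.7}$$

**Part (i).** Write $r_n=r_n(q)$. Let $X_i=N^{-1/2}U_i/n$. Then $\sum_iCov(X_i)\le I$ and $\|X_i\|\le\|U_i\|/a_n$. Define a seminorm on $\mathcal Y$ by
$$\tilde q(w)=q(\Omega_0^{1/2}ST^*N^{-1/2}w).$$
Then $q(A_\alpha U)=\tilde q(\sum_iX_i)$. By (3.1) and (F1), $\tilde q(Z)$ is stochastically smaller than $q$ under $\mathcal{GP}(0,V_\alpha)$. In particular $\ell(\tilde q)\le r_n$. By (A.1), $q(\Omega_0^{1/2}S\delta_*)\le2b_nr_n$.

Theorem 1(ii) and (3.2) now give, for all $n$ and all $\lambda,t,u>0$,
$$\mathbb P\big(q(\hat x_\alpha-x_*)>t+u+2b_nr_n\big)\le\mathcal{GP}(0,V_\alpha)\{q>t\}+4\tau_n(\lambda)+C\big(\sqrt{\tau_n(\lambda)}+\sqrt\lambda+\lambda\big)\frac{r_n}u . \tag{A.8}$$
By (1.2) and (A.7), $\limsup_n\tau_n(\lambda)$ is arbitrarily small for large $\lambda$. Fixing such a $\lambda$ and taking $t=u$ to be a large multiple of $r_n$, we obtain $q(\hat x_\alpha-x_*)=\mathcal O_p(r_n)$.

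The posterior mean of $q(x-x_*)$ is at most $q(\hat x_\alpha-x_*)+r_n$. Markov's inequality gives the upper bound in (4.1), and $r_n\to0$ by Lemma 1(ii).

For the lower bound, $r_n>0$ because $V_\alpha$ is one-to-one and $q\neq0$. By (F1) and Lemma 1(i), whatever the data,
$$\mu_\alpha^{\hat Y}\{q(x-x_*)\le r_n/L_n\}\le\mathcal{GP}(0,V_\alpha)\{q\le r_n/L_n\}\le(2/L_n)^{2/3}.$$

**Part (iii).** Only the bound $q(A_\alpha U)=\mathcal O_p(r_n)$ needs a new argument. For gaussian $U$ it follows from (3.1) and (F1). For the norm of $\mathcal X$ we have $\mathbb E\|A_\alpha U\|^2\le trV_\alpha$, and $trV_\alpha\le r_n^2+\|V_\alpha\|\le5r_n^2$ by (F2) and (A.1).

**Part (ii).** Suppose first that $\alpha_n\ge a>0$ along a subsequence. Along it, $V_\alpha\ge a\Omega_0^{1/2}(aI+T^*T)^{-1}\Omega_0^{1/2}$. By (F1), consistency in $L^2$ fails in every model, and so does consistency in the supremum norm.

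Suppose now that the second half of (1.2) fails. Let $Q$ be a nonincreasing function on $(0,\infty)$, vanishing on $[1,\infty)$, such that $Q(w)$ has the prescribed law when $w$ is uniform on $(0,1)$.

*Step 1: choice of a subsequence.* Consider the two statements

- (a) $Q(\nu/n)=\mathcal O(a_n)$ for each fixed $\nu>0$;
- (b) $\sup_{\nu\ge e}Q(\nu/n)^2\log\nu=\mathcal O(a_n^2)$.

If both held, then for each $\eta\in(0,1)$ there would be $c,c_\eta>0$ such that, for all $n$ and $\lambda$,
$$\tau_n(\lambda)=\int_0^n\mathbb P\big(|g_1|Q(\nu/n)>\lambda a_n\big)d\nu\le\eta+e\,\mathbb P(|g_1|>c_\eta\lambda)+\int_e^\infty\nu^{-c\lambda^2}d\nu .$$
By (A.7), the second half of (1.2) would hold. So (a) or (b) fails.

We choose integers $n_k\ge4^k$ and $d_k\ge1$, and positive numbers $\nu_k,t_k,c_k$. With $m_k=\nu_k/d_k$ and $I_k=(\nu_k/n_k,2\nu_k/n_k]$, they will satisfy
$$\text{the }I_k\text{ are disjoint subsets of }(0,1),\qquad Q\ge t_k\text{ on }I_k,\qquad a_{n_k}^2\le m_kt_k^2 . \tag{A.9}$$

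*Case 1: (a) fails.* Then $Q(2\nu/n)/a_n$ is unbounded for some $\nu\in(0,1/2)$. Take
$$\nu_k=\nu,\qquad t_k=Q(2\nu/n_k),\qquad d_k=k^4,\qquad c_k=1/k.$$
A suitable sparse sequence $(n_k)$ satisfies (A.9).

*Case 2: (a) holds and (b) fails.* There are $n_k\to\infty$ and $\nu_k$ with $e\le\nu_k^2<n_k$ such that $t_k=Q(\nu_k^2/n_k)$ and $\Lambda_k=\log\nu_k$ satisfy $t_k^2\Lambda_k/a_{n_k}^2\to\infty$. By (a), $\nu_k\to\infty$. Also $\nu_k/n_k\to0$. Passing to a subsequence, we may assume that $n_k\ge4^k$, $\Lambda_k\ge k^4$, $t_k^2\Lambda_k\ge k^4a_{n_k}^2$, and that the $I_k$ are disjoint. Take
$$d_k=\lfloor k^4\nu_k/\Lambda_k\rfloor\le\nu_k,\qquad c_k=(k\Lambda_k)^{-1/2}.$$
Then $\Lambda_k/k^4\le m_k\le2\Lambda_k/k^4$, and (A.9) holds.

*Step 2: the model.* For $k\ge1$, divide $[2^{-k-1},2^{-k}]$ into $d_k$ equal intervals. On each of them, and on $[1/2,1]$, take the orthonormal sine basis, extended by zero. Together these continuous functions form an orthonormal basis of $L^2[0,1]$. Let $e_0$ be the first sine on $[1/2,1]$. Let $e_{kj}$, $j\le d_k$, be the first sines on the intervals of block $k$. Their supremum norm is $z_k=(2^{k+2}d_k)^{1/2}$.

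To generate $U_1$, draw $w$ uniformly on $(0,1)$ and two independent signs $\epsilon,\epsilon'$. If $w\in I_k$, draw $j$ uniformly from $\{1,\dots,d_k\}$ and set
$$U_1=\epsilon\,t_ke_{kj}+\epsilon'\big(Q(w)^2-t_k^2\big)^{1/2}e_0 .$$
We call this a *hit* at $(k,j)$ with sign $\epsilon$. If $w$ lies in no $I_k$, set $U_1=\epsilon'Q(w)e_0$.

Then $U_1$ is symmetric, $\|U_1\|=Q(w)$, and $\Sigma=Cov(U_1)$ is diagonal. The eigenvalue of $\Sigma/n_k$ at $e_{kj}$ is $\sigma_k^2=m_kt_k^2/n_k^2$, and $\alpha_{n_k}\le\sigma_k^2$ by (A.9).

Define diagonal operators by
$$\Omega_0^{1/2}e_{kj}=\frac{c_k}{z_k}e_{kj},\qquad Ke_{kj}=\frac{\sigma_kz_k}{c_k}e_{kj},$$
so that $Te_{kj}=\sigma_ke_{kj}$. On the remaining basis functions $e$, give $K$ positive eigenvalues tending to zero. Give $\Omega_0$ positive eigenvalues so small that $\sum_e\|\Omega_0^{1/2}e\|_\infty<\infty$.

Both operators are one-to-one, and $\Omega_0$ is trace class. Since $t_k^2\nu_k/n_k\le\mathbb E\|U_1\|^2$ and $c_k^{-2}\le k^2\log n_k$,
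$$\Big(\frac{\sigma_kz_k}{c_k}\Big)^2\le\frac{2^{k+2}k^2\log n_k}{n_k}\,\mathbb E\|U_1\|^2\to0 .$$
Hence $K$ is compact.

The contribution of the $e_{kj}$, $j\le d_k$, to a path of the prior has supremum norm $c_k\max_j|\xi_{kj}|$, with standard normal $\xi_{kj}$. This tends to zero almost surely by the Borel–Cantelli lemma. In Case 1 that is immediate. In Case 2 use $\mathbb P(\max_j|\xi_{kj}|>2\sqrt{\Lambda_k})\le e^{-\Lambda_k}$. As the blocks have disjoint interiors, the prior has continuous paths.

*Step 3: divergence.* Let $x_*=x_0=0$ and $n=n_k$. Let $R_j$ be the sum of the signs of the hits at $(k,j)$ in the sample, so that $\langle\hat Y,e_{kj}\rangle=t_kR_j/n_k$. On the support of $e_{kj}$,
$$\hat x_\alpha=\frac{c_k}{z_k}\,\frac{\sigma_k}{\alpha_{n_k}+2\sigma_k^2}\,\frac{t_kR_j}{n_k}\,e_{kj}.$$
Since $t_k/n_k=\sigma_k/\sqrt{m_k}$ and $\alpha_{n_k}\le\sigma_k^2$,
$$\|\hat x_\alpha\|_\infty\ge\frac{c_k}{3\sqrt{m_k}}\max_j|R_j| . \tag{A.10}$$

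In Case 1, block $k$ receives exactly one hit with probability at least $\nu(1-\nu)$. The right side of (A.10) is then at least $k/3$.

In Case 2, let $h=\lceil\Lambda_k/k\rceil\le2\Lambda_k/k$. Let $E_j$ be the event that $(k,j)$ receives exactly $h$ hits, all positive. For large $k$,
$$\mathbb P(E_j)=\binom nh\Big(\frac{m_k}{2n}\Big)^h\Big(1-\frac{m_k}n\Big)^{n-h}\ge\Big(\frac{m_k}{2h}\Big)^he^{-2m_k}\ge(4k^3)^{-2\Lambda_k/k}e^{-4\Lambda_k/k^4}=e^{-o(\Lambda_k)} .$$
As $d_k\ge e^{\Lambda_k}/(2\Lambda_k)$, we have $\sum_j\mathbb P(E_j)\to\infty$. For $j\ne j'$, the multinomial formula gives
$$\mathbb P(E_j\cap E_{j'})\le\mathbb P(E_j)^2(1-m_k/n)^{-2h}.$$
The last factor tends to one, because $hm_k\le4\log^2n$. By Chebyshev's inequality, some $E_j$ occurs with probability tending to one. The right side of (A.10) is then at least $\sqrt k/5$.

In both cases, $\|\hat x_\alpha\|_\infty\ge\sqrt k/5$ with probability bounded away from zero. The spread $r_n(\|\cdot\|_\infty)$ is bounded, because $V_\alpha\le\Omega_0$. On these events, Markov's inequality shows that $\mu_\alpha^{\hat Y}\{\|x-x_*\|_\infty\le1\}\to0$. ∎

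### Proof of Theorem 3

By Lemma 1, $r_n(q_n)\le2t_np^{-3/2}$ and $b_n\to0$. Hence $2b_nr_n(q_n)\le\eta t_n/2$ for large $n$. By (A.7), $\tau_n(\lambda)\to0$ for every $\lambda>0$.

Inequality (A.8) holds for any seminorm with finite spread. Apply it to $q_n$ with $t=t_n$ and $u=\eta t_n/2$. We get
$$\limsup_n\,\mathbb P\big(q_n(\hat x_\alpha-x_*)>(1+\eta)t_n\big)\le1-p+C\eta^{-1}p^{-3/2}(\sqrt\lambda+\lambda).$$
Let $\lambda\to0$. ∎

### Proof of Corollary 1

Let $N=\alpha_nI+\Sigma_n$ and
$$\tilde q(w)=\sup_{\alpha_n\le\alpha\le\bar\alpha_n}q(A_\alpha N^{1/2}w).$$
By continuity of $A_\alpha$ and lower semicontinuity of $q$, the supremum may be restricted to a countable dense set. We claim that $\ell(\tilde q)\le2\bar r_n(q)$.

Take $\bar\alpha_n=\theta_1>\dots>\theta_m\ge\alpha_n$, and use the subscript $i$ for operators computed at $\alpha=\theta_i$. Since $N_jM_jT=TS_j$, we have $A_iN_jA_j^*=V_j-\Omega_0^{1/2}S_iS_j\Omega_0^{1/2}$. Using this for $i\le j$ and taking adjoints for $i>j$,
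$$V_{i\vee j}-A_iNA_j^*=\Omega_0^{1/2}S_iS_j\Omega_0^{1/2}+(\theta_i\wedge\theta_j-\alpha_n)A_iA_j^* .$$
The right side is a nonnegative block matrix. Also, $(V_{i\vee j})$ is the covariance of the sums $\sum_{l\ge i}\zeta_l$, where the $\zeta_l\sim\mathcal{GP}(0,V_l-V_{l+1})$ are independent and $V_{m+1}=0$. The claim follows from (F1), Lévy's maximal inequality and monotone convergence.

Theorem 1(ii), applied as in the proof of Theorem 2(i), gives $\sup_\alpha q(A_\alpha U)=\mathcal O_p(\bar r_n(q))$. For each $\alpha$ in the range, the spread is at most $\bar r_n(q)$, and $q(\Omega_0^{1/2}S\delta_*)\le2\|\delta_*\|\bar r_n(q)$. We conclude by (3.2) and Markov's inequality. ∎

### Proof of Theorem 4

For a bounded function $\psi\ge0$, the summability condition gives
$$tr\big(\Omega_0\,\psi(T^*T)\big)\lesssim\sup_{0<h\le\|T\|^2}h^\kappa\psi(h). \tag{A.11}$$
Let $M_0=(\alpha I+TT^*)^{-1}$ and $S_0=\alpha(\alpha I+T^*T)^{-1}$. Then $S-S_0=T^*(M_0-M)T$. Since inversion reverses the order of positive operators,
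$$0\le S-S_0\le\psi_0(T^*T),\qquad\psi_0(h)=\frac{\sigma_nh^{1+\gamma}}{(\alpha+h)(\alpha+\sigma_nh^\gamma+h)} .$$

We have $M_0-M=M\Sigma_nM+M\Sigma_nM_0\Sigma_nM\ge M\Sigma_nM$, and $(S-S_0)^2\le S-S_0$. Hence, by (A.11),
$$\mathbb E\|A_\alpha U\|^2+\|\Omega_0^{1/2}(S-S_0)\delta_*\|^2\le(1+\|\delta_*\|^2)\,tr\big(\Omega_0(S-S_0)\big)\lesssim\sup_h\frac{\sigma_nh^{1+\gamma+\kappa}}{(\alpha+h)^2}\le\sigma_n\alpha^{\kappa+\gamma-1}.$$
By the source condition and (A.11),
$$\|\Omega_0^{1/2}S_0\delta_*\|^2\lesssim tr\big(\Omega_0S_0^2(T^*T)^\beta\big)\lesssim\alpha^{(\beta+\kappa)\wedge2}.$$
With (3.2), these two estimates give the first bound.

By (3.1) and (3.2), the left side of the second bound is at most $(2+\|\delta_*\|^2)\,tr(\Omega_0S)$. Now $h^\kappa\alpha/(\alpha+h)\le\alpha^\kappa$. Also $\psi_0(h)\le\min(1,\sigma_nh^{\gamma-1})$, so that $h^\kappa\psi_0(h)\le\sigma_n^{\kappa/(1-\gamma)}$. Apply (A.11) once more. ∎

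### Proof of Corollary 2

The prior has continuous paths, because its reproducing kernel Hilbert space embeds in $H^1$. Let $J=\lceil J_n\rceil$. The unit ball of the reproducing kernel Hilbert space of $V_\alpha$ is
$$\mathcal B=\{h=\Omega_0^{1/2}u:\ \|u\|^2+\|N^{-1/2}Kh\|^2\le1\}.$$
Let $h\in\mathcal B$, so that $\|h\|_{H^s}\lesssim1$. For $\phi\in C_c^\infty(0,1)$ we have $\phi=-K^*\phi'$, and therefore
$$\langle h,\phi\rangle^2=\langle Kh,\phi'\rangle^2\le\langle N\phi',\phi'\rangle=\alpha_n\|\phi'\|^2+B\|\phi\|^2/n .$$

Divide $[0,1]$ into $J$ equal cells. Taylor's formula gives a function $P$, polynomial of degree less than $s$ on each cell, with $\|h-P\|\lesssim J^{-s}$. Let $\phi=\chi P$, where on each cell $\chi$ is a rescaled copy of a fixed smooth nonnegative bump with compact support. By equivalence of norms on polynomials,
$$\|P\|^2\lesssim\langle P,\phi\rangle,\qquad\|\phi\|\lesssim\|P\|,\qquad\|\phi'\|\lesssim J\|P\|.$$
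Hence $\|P\|\lesssim J\sqrt{\alpha_n}+n^{-1/2}+J^{-s}\lesssim J^{-s}$, and so $\|h\|\lesssim J^{-s}$. Sobolev interpolation then gives $\|h'\|\lesssim J^{1-s}$ and $\|h\|_\infty\lesssim J^{1/2-s}$.

A process $\zeta$ with law $\mathcal{GP}(0,V_\alpha)$ thus satisfies
$$\mathbb E\zeta(t)^2\lesssim J^{1-2s},\qquad\mathbb E(\zeta(t)-\zeta(t'))^2\lesssim J^{2-2s}|t-t'| .$$
Dudley's entropy bound (Ledoux and Talagrand, 1991, Chap. 11) gives $\mathbb E\|\zeta\|_\infty\lesssim J^{1/2-s}\sqrt{\log J}$.

For the lower bound take $h=J^{1/2-s}\phi_0'(J\,\cdot)$, with a fixed non-zero $\phi_0\in C_c^\infty(0,1)$. Then $\|h\|_{H^s}\lesssim1$ and
$$\|N^{-1/2}Kh\|^2\le\min\big(\|Kh\|^2/\alpha_n,\;n\|h\|^2/B\big)\lesssim1 .$$
A fixed multiple of $h$ thus lies in $\mathcal B$, and (A.1) gives $r_n(\|\cdot\|_\infty)\gtrsim J^{1/2-s}$.

Finally, if $s\ge2$ and $\alpha_n\le n^{-3/2}$, then $J_n=n^{1/(2s)}$. Since $\|U_i\|\le1$, Theorems 2 and 3 apply when $\alpha_n\gg n^{-2}\log n$. ∎
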